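# On the Limits of the Characterization of Q-Superlinear Convergence for Quasi-Newton Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinez, Parada, and Tapia characterized Q-superlinear convergence of a quasi-Newton interior-point method by a condition on the Hessian error projected on one side. We determine exactly which sequences of centering and steplength parameters allow this condition to be replaced by Powell's two-sided condition, which in sequential quadratic programming guarantees only a two-step rate. We do the same for parameters that are powers of the residual. Examples show that for none of these choices can the projection be narrowed to the tangent space of all active constraints, or the bound multipliers be dropped. The results concern convergent iterates, under the standard assumptions, with bounded Hessian approximations and with centering scaled by the reduced KKT residual.

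**Keywords:** Interior-point methods, reduced Hessian, superlinear convergence, Powell's condition, Boggs-Tolle-Wang characterization, counterexamples.

**Abbreviated Title:** Limits of a characterization of superlinear convergence.

**AMS(MOS) subject classifications:** 65K05, 90C51, 90C53.

## 1 Introduction.

In 1978 Powell [12] showed that sequential quadratic programming (SQP) converges two-step Q-superlinearly when the Hessian error, projected on both sides onto the tangent space, is small along the step. In 1982 Boggs, Tolle, and Wang [2], extending Dennis and Moré [5], showed that the one-step rate corresponds to projection on the left only. The difference matters because a two-sided condition involves only the reduced Hessian. In 1985 Byrd [3] and Yuan [16] showed that even the exact reduced Hessian need not give the one-step rate. That rate was later recovered by using a second constraint evaluation [4] or by estimating the missing cross term [1]. More recent characterizations for SQP, such as [6] and [13], remain one-sided.

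In 1994 Martinez, Parada, and Tapia [9] carried the one-sided characterization over to primal-dual interior-point methods. Yabe and Yamashita [14] independently obtained a result of the same kind. The theorem in [9] allows any centering parameters $\sigma_k\to0$ and any steplength parameters $\tau_k\to1$. It concerns the pair $(x,z)$ of primal variables and bound multipliers, and its authors report that they found no satisfactory version in $x$ alone.

We ask how far that theorem can be improved. We consider convergent iterates of the algorithm of [9] under its standard assumptions, with bounded Hessian approximations and with centering scaled by the reduced residual of [9]. Given the parameter sequences, put

$$\varepsilon_k=1-\tau_k,\qquad \delta_0=0,\qquad \delta_{k+1}=\varepsilon_k\delta_k+\sigma_k,$$

and consider the conditions

$$\text{(I)}\ \ \liminf_{k\to\infty}\delta_k^{1/k}>0,\qquad \text{(II)}\ \ \sum_k\frac{\sigma_k}{\varepsilon_k}=\infty,\qquad \text{(III)}\ \ \liminf_{k\to\infty}\frac{\sigma_{k+1}}{\varepsilon_k\varepsilon_{k+1}}>0 .$$

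We prove that the two-sided condition characterizes one-step Q-superlinear convergence in $(x,z)$, on all problems, if and only if (I) and (II) hold. It is sufficient on all problems if and only if (I) holds together with (II) or (III). Thus the Byrd-Yuan phenomenon cannot occur when, for example, $\sigma_k=1-\tau_k=2^{-k}$, but it does occur when $\sigma_k=1/k!$. We also find the exact thresholds for parameters that are powers of the residual. For all these parameter choices we show that the active bounds cannot be included in the projection and that $z$ cannot be removed.

The positive results rest on the fact that centering keeps the complementary variables large compared with the violation of the equality constraints. That a subquadratic centering term dominates second-order errors was used by Gould, Orban, Sartenaer, and Toint [7, 8] to prove componentwise rates with exact Hessians. Our main examples prescribe the iterates first and find the data afterwards, as Mascarenhas [10] did for the BFGS method.

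Section 2 treats the scalar recurrences behind (I)-(III). Section 3 describes the algorithm, and Section 4 reduces it to those recurrences. The examples are in Section 5 and the main theorems in Section 6.

## 2 Damped and perturbed recurrences.

Let $\sigma_k$ and $\varepsilon_k$ be positive and tend to zero. Consider sequences $e_k>0$, $u_k>0$, and $\eta_k\ge0$. Later they will be the error, a vanishing complementary variable, and the constraint violation. Assume that, for some constants $c>0$ and $C\ge1$ and all large $k$,

**B1.** $u_k\le Ce_k$, $\ e_{k+1}\le Ce_k$, and $e_{k+2}=o(e_k)$.

**B2.** $u_{k+1}\ge\varepsilon_ku_k+e_k\max\{0,\,c\sigma_k-Ce_k\}$.

**B3.** $\eta_{k+1}\le\varepsilon_k\eta_k+Ce_k^2$.

By **B1**, $e_k=O(\gamma^k)$ for every $\gamma>0$.

**Lemma 2.1.** *Assume **B1** and **B2**. If (I) holds, or if $e_k^a=O(\sigma_k)$ for some $a<1$, then*

$$\sum_k e_k^2/u_{k+1}<\infty. \tag{2.1}$$

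*Under (I) we also have $\delta_{k+1}e_k=O(u_{k+1})$.*

**Proof.** In the second case **B2** gives $e_k^{1+a}=O(u_{k+1})$, and (2.1) follows.

Assume (I). Fix $l$ such that the inequalities in **B1** and **B2**, and $e_{k+2}\le e_k$, hold for $k\ge l$. Then $e_k\le Ce_j$ whenever $k\ge j\ge l$. Define

$$\lambda_l=0,\qquad \lambda_{k+1}=\varepsilon_k\lambda_k+\max\{0,\,c\sigma_k-Ce_k\}.$$

Unrolling **B2** gives $u_{k+1}\ge\lambda_{k+1}e_k/C$.

The numbers $r_k=\max\{0,\,c\delta_k-\lambda_k\}$ satisfy $r_{k+1}\le\varepsilon_kr_k+Ce_k$. Since $\varepsilon_k\to0$, we get $r_k=O(\gamma^k)$ for every $\gamma>0$. By (I), $\delta_k\ge\gamma_0^k$ eventually, for some $\gamma_0>0$. Hence $\lambda_k\ge c\delta_k/2$ eventually, which proves the last claim. Finally, $e_k^2/u_{k+1}=O(e_k/\delta_{k+1})$ is summable. □

**Lemma 2.2.** *Assume **B1**-**B3** and (2.1). Then either $\eta_k=o(u_k)$, or*

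$$\sum_k\frac{\sigma_k}{\varepsilon_k}<\infty\qquad\text{and}\qquad \frac{\sigma_{k+1}}{\varepsilon_k\varepsilon_{k+1}}\cdot\frac{e_{k+1}}{e_k}\to0. \tag{2.2}$$

**Proof.** Put $\theta_k=\varepsilon_ku_k/u_{k+1}$, which lies in $(0,1]$ for large $k$. By **B3**, for large $l$ and $k>l$,

$$\frac{\eta_k}{u_k}\le\frac{\eta_l}{u_l}\prod_{j=l}^{k-1}\theta_j+C\sum_{j\ge l}\frac{e_j^2}{u_{j+1}} .$$

If $\sum(1-\theta_k)=\infty$, let $k\to\infty$ and then $l\to\infty$ to obtain $\eta_k=o(u_k)$.

Suppose that $\sum(1-\theta_k)<\infty$. By **B2**, $(1-\theta_k)u_{k+1}\ge c\sigma_ke_k-Ce_k^2$, so (2.1) gives

$$\sum_k\sigma_ke_k/u_{k+1}<\infty .$$

Eventually $\theta_k\ge1/2$. Hence $u_{k+1}\le2C\varepsilon_ke_k$ and $u_{k+2}\le4C\varepsilon_k\varepsilon_{k+1}e_k$. Substituting these two bounds in the last series gives the two parts of (2.2). □

## 3 The interior-point method and the projected conditions.

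The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0, \tag{3.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^m$, $m\ge0$. Its Lagrangian is $\ell(x,y,z)=f(x)+y^Th(x)-z^Tx$. The standard assumptions are as follows.

**A1.** $(x^*,y^*,z^*)$ satisfies the Karush-Kuhn-Tucker (KKT) conditions.

**A2.** The Hessians of $f$ and of the components of $h$ are Lipschitz continuous near $x^*$.

**A3.** The gradients of the equality constraints and of the active bounds are linearly independent at $x^*$.

**A4.** $G_*=\nabla_x^2\ell(x^*,y^*,z^*)$ is positive definite on the subspace $T$ orthogonal to those gradients.

**A5.** $x^*+z^*>0$.

Norms are Euclidean, and $p\asymp q$ means $p=O(q)$ and $q=O(p)$. Let $P(x)$ be the orthogonal projector onto the null space of $\nabla h(x)^T$. Write $P=P(x^*)$ and $P_k=P(x_k)$, and let $\Pi$ be the orthogonal projector onto $T$. With $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, and $\mathbf 1$ the vector of ones, the reduced residual of [9] is

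$$F_0(x,z)=\begin{pmatrix}P(x)(\nabla f(x)-z)+\nabla h(x)h(x)\\ XZ\mathbf 1\end{pmatrix}.$$

We study the algorithm of [9] with its centering term scaled by $R_k=\|F_0(x_k,z_k)\|$.

**Algorithm 1.** Given $(x_k,y_k,z_k)$ with $(x_k,z_k)>0$, a matrix $G_k$, and parameters $\sigma_k\in(0,1]$ and $\tau_k\in(0,1)$:

*Step 1.* Set $\mu_k=\sigma_kR_k$.

*Step 2.* Solve

$$\begin{aligned}G_k\Delta x+\nabla h_k(y_k+\Delta y)-\Delta z&=z_k-\nabla f_k,\\ \nabla h_k^T\Delta x&=-h_k,\\ Z_k\Delta x+X_k\Delta z&=\mu_k\mathbf 1-X_kZ_k\mathbf 1 .\end{aligned} \tag{3.2}$$

*Step 3.* Let $\bar\alpha_k$ be the largest $\alpha\in(0,1]$ with $(x_k,z_k)+\alpha(\Delta x,\Delta z)\ge0$, and set $\alpha_k=\tau_k\bar\alpha_k$.

*Step 4.* Add $\alpha_k(\Delta x,\Delta z)$ to $(x_k,z_k)$, and add $\Delta y$ or $\alpha_k\Delta y$ to $y_k$.

We consider two kinds of parameter choice. A *schedule* is a pair of prescribed sequences $\sigma_k\to0$ and $\tau_k\to1$. A *power rule* sets $\sigma_k=R_k^a$ and $\varepsilon_k=R_k^b$, where $a,b>0$ and $R_k<1$.

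A *run* is an infinite sequence generated by Algorithm 1, with $\{G_k\}$ bounded, that converges to a point satisfying **A1**-**A5**. As our questions are asymptotic, a run may begin at any index $k_0$.

Write $e_k=\|(x_k,z_k)-(x^*,z^*)\|$, $D_k=G_k-G_*$, and

$$s_k=(s_k^x,s_k^z)=(x_{k+1}-x_k,\ z_{k+1}-z_k).$$

A run is *Q-superlinear* if $e_{k+1}=o(e_k)$. Theorem 5.1 of [9] states that, when $(x_k,z_k)$ converges Q-linearly, this is equivalent to

$$\|P_kD_ks_k^x\|=o(\|s_k\|). \tag{3.3}$$

The corresponding two-sided condition is

$$\|PD_kPs_k^x\|=o(\|s_k\|). \tag{3.4}$$

Since $\{G_k\}$ is bounded, $P$ and $P_k$ are interchangeable in both conditions. Condition (3.4) is the one relevant to two-sided projected updates such as those in [11]. It holds automatically for the exact reduced Hessian $G_k=P_k\nabla_x^2\ell(x_k,y_k,z_k)P_k$.

## 4 Reduction to the recurrences.

By **A5**, exactly one member of each pair $(x_i,z_i)$ vanishes at the solution. Call it $u$ and call its partner $v$. When discussing a single step we drop $k$ and mark new values with a prime. Estimates of the following kind are standard; see [15].

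**Lemma 4.1.** *Let a direction satisfy the last two equations of (3.2), and apply Steps 3 and 4. If $\varepsilon\le1/2$ and $e$ and $\|s\|$ are sufficiently small, then*

$$\varepsilon\le1-\alpha\le\varepsilon+O(\|s\|), \tag{4.1}$$

$$u'\ge\varepsilon u,\qquad u'=(1-\alpha)u+\frac{\alpha\mu-u(v'-v)}{v}, \tag{4.2}$$

$$h(x')=(1-\alpha)h(x)+O(\|s\|^2). \tag{4.3}$$

**Proof.** The inequality in (4.2) follows from $u+\bar\alpha\Delta u\ge0$. The equality is a rearrangement of the third equation of (3.2), multiplied by $\alpha$. Taylor's theorem and the second equation give (4.3).

Clearly $\alpha\le\tau$, with equality if $\bar\alpha=1$. If $\bar\alpha<1$, the step multiplies some component by exactly $\varepsilon$. This component cannot be a $v$, because $s$ is small. Putting $u'=\varepsilon u$ in (4.2) gives $1-\alpha\le\varepsilon+(v'-v)/v$. □

**Proposition 4.2.** *Every run with $\sigma_k\to0$ and $\tau_k\to1$ satisfies*

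$$R_{k+1}=\|PD_kPs_k^x\|+O\big(\|h_k\|+(\varepsilon_k+\sigma_k)e_k+(e_k+e_{k+1})^2\big). \tag{4.4}$$

*If the run is Q-superlinear or satisfies (3.4), then **B1**-**B3** hold with $\eta_k=\|h_k\|$ and with $u_k$ the vanishing member of any fixed pair. If $\|h_k\|=o(e_k)$, then the run is Q-superlinear if and only if (3.4) holds.*

**Proof.** We use Proposition 4.1 and formula (4.8) of [9]. They state that $F_0$ vanishes at $(x^*,z^*)$, that its Jacobian is Lipschitz continuous there with the nonsingular value

$$J=\begin{pmatrix}PG_*+\nabla h_*\nabla h_*^T&-P\\ Z_*&X_*\end{pmatrix},$$

and that (3.2) implies

$$\begin{pmatrix}P_kG_k+\nabla h_k\nabla h_k^T&-P_k\\ Z_k&X_k\end{pmatrix}s_k=-\alpha_kF_0(x_k,z_k)+\alpha_k\mu_k\begin{pmatrix}0\\ \mathbf 1\end{pmatrix}.$$

In particular $R_k\asymp e_k$. The last matrix differs from $J$ by $PD_k$ in its first block and by terms that are $O(e_k)$. Hence

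$$F_0(x_{k+1},z_{k+1})=(1-\alpha_k)F_0(x_k,z_k)+\begin{pmatrix}-PD_ks_k^x\\ \alpha_k\mu_k\mathbf 1\end{pmatrix}+O\big((e_k+e_{k+1})^2\big).$$

From $\nabla h_k^Ts_k^x=-\alpha_kh_k$ and **A3** we obtain $(I-P)s_k^x=O(\|h_k\|+e_k\|s_k\|)$. Together with (4.1), this proves (4.4).

Suppose that the run is Q-superlinear or satisfies (3.4). Then, trivially in the first case and by (4.4) in the second,

$$e_{k+1}\le O(\|h_k\|)+o(e_k). \tag{4.5}$$

Thus $e_{k+1}$ and $\|s_k\|$ are $O(e_k)$, and Lemma 4.1 gives **B2** and **B3**. By **B3**, $\|h_{k+1}\|=o(e_k)$. Applying (4.5) at index $k+1$ gives $e_{k+2}=o(e_k)$. Since $u_k\le e_k$, **B1** holds.

The final claim follows from (4.4), because $\|s_k\|/e_k\to1$ on a Q-superlinear run. □

In particular, Powell's two-step conclusion holds for all the parameter choices considered here.

## 5 Examples.

The first two examples use the problem

$$\text{minimize } x_1+\tfrac12\|x-x^*\|^2\quad\text{subject to}\quad x_3-1+(x_2-1)^2=0,\quad x\ge0, \tag{5.1}$$

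where $x^*=(0,1,1)^T$. Numerical subscripts on $x$ and $z$ denote components here. We have $y^*=0$, $z^*=(1,0,0)^T$, $G_*=I$, and $P=\mathrm{diag}(1,1,0)$, and **A1**-**A5** hold. Put

$$t=x_2-1,\qquad h=h(x),\qquad W=h+x_1+z_2+z_3,\qquad E=t+W.$$

Call a point $(x,z)>0$ *admissible* if $z_1=1$, $t\ge0$, and $h\ge0$. At admissible points near the solution, $E\asymp e\asymp R$.

The next lemma lets us prescribe the new value of $t$. The lemma after it supplies matrices $G_k$ that produce the prescribed steps.

**Lemma 5.1.** *There are constants $C_0\ge1$ and $\omega_0\in(0,1/8]$ with the following property. Let $(x,z)$ be admissible, let $\omega:=\varepsilon+C_0(\sigma+E)\le\omega_0$, and let $0\le t'\le E/4$. Then some direction satisfying the last two equations of (3.2) leads, through Steps 3 and 4, to an admissible point with $x_2'=1+t'$ and*

$$h'\ge\varepsilon h+(t'-t)^2,\qquad W'\le\varepsilon W+C_0(\sigma+E)E. \tag{5.2}$$

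*In particular, $W'\le\omega E$ and $E'\le E/2$.*

**Proof.** For $\beta\in[1/2,1]$ set

$$\Delta x_2=(t'-t)/\beta,\qquad \Delta x_3=-h-2t\Delta x_2,\qquad \Delta z_1=0 .$$

For $(u,v)=(x_1,z_1),(z_2,x_2),(z_3,x_3)$ set $\Delta u=-u+(\mu-u\Delta v)/v$. This direction satisfies the two equations, has norm $O(E)$, and obeys $\Delta u/u\ge-1-O(E)$. Hence $\bar\alpha=1-O(E)$.

When $\varepsilon+E$ is small, $\beta\mapsto\tau\bar\alpha$ is therefore a continuous map of $[1/2,1]$ into itself. At a fixed point we have $\alpha=\beta$, so $x_2'=1+t'$. The constraint is quadratic, so $h'=(1-\alpha)h+(t'-t)^2$ exactly. Now (5.2) follows from (4.1) and (4.2). □

For a schedule or a power rule, Lemma 5.1 can be applied indefinitely if $k_0$ is large and $E_{k_0}$ is small. Since $E_k$ is at least halved at each step, $\omega_k\to0$ uniformly over all choices of the targets $t_{k+1}$.

**Lemma 5.2.** *Let an infinite sequence be built in this way. Suppose that, for some $c>0$ and some set $K$ of indices,*

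- *$t_k+h_k\ge cE_k$ for all $k$;*
- *$h_k\ge cE_k$ and $t_{k+1}=h_k/4$ for $k\in K$;*
- *$t_{k+1}=o(E_k)$ for $k\notin K$.*

*Then the following hold, with symmetric matrices satisfying $\frac12I\preceq G_k\preceq\frac32I$.*

*(i) If $K$ is infinite, a tail of the sequence is a run with $PD_kP\to0$ that is not Q-superlinear.*

*(ii) If $K$ is empty and $\min\{t_k,h_k\}\ge cE_k$ infinitely often, a tail of the sequence is a Q-superlinear run that violates (3.4).*

**Proof.** Since $W_{k+1}=o(E_k)$,

$$s_k^x=\big(-(x_k)_1,\ t_{k+1}-t_k,\ -h_k\big)^T+o(E_k), \tag{5.3}$$

and the hypotheses give $\|s_k^x\|\asymp E_k$.

Let $r_k=z_k-\nabla f_k$, so that $r_{k+1}=r_k+s_k^z-s_k^x$. With $G_k=I+D_k$, the first equation of (3.2), multiplied by $\alpha_k$, reads

$$D_ks_k^x+\alpha_k\nabla h_k(y_k+\Delta y)=\xi_k,$$

where

$$\xi_k=r_{k+1}-(1-\alpha_k)r_k=(0,-t_{k+1},0)^T+o(E_k).$$

It can be solved for $\Delta y$ exactly when $P_k(D_ks_k^x-\xi_k)=0$.

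Suppose that we have symmetric matrices $\hat D_k$ with

$$\|\hat D_k\|\le1/4,\qquad P(\hat D_ks_k^x-\xi_k)=o(E_k). \tag{5.4}$$

Choose $N_k$, a scalar multiple of a reflection, with $N_ks_k^x=P_k(\xi_k-\hat D_ks_k^x)$. Then $N_k$ is symmetric and tends to zero, and $D_k=\hat D_k+N_k$ meets the solvability condition. For large $k$ the matrix $G_k$ obeys the stated bounds. System (3.2) is then nonsingular, and our direction is its solution. Also $y_k+\Delta y=O(E_k)$, so $y_k\to0$. Thus a tail of the sequence is a run.

For (i), take $\hat D_k=0$ when $k\notin K$, and

$$\hat D_k=\frac14\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix}\qquad(k\in K).$$

Then (5.3) gives (5.4), and $P\hat D_kP=0$. For $k\in K$ we have $E_{k+1}\ge t_{k+1}\ge cE_k/4$.

For (ii), we have $E_{k+1}=o(E_k)$. At indices with $\min\{t_k,h_k\}\ge cE_k$ take

$$\hat D_k=\tfrac14 p_kp_k^T,\qquad p_k=(0,h_k,-t_k)^T\big/\sqrt{h_k^2+t_k^2},$$

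and elsewhere take $\hat D_k=0$. By (5.3), $p_k^Ts_k^x=o(E_k)$, so (5.4) holds. At those same indices,

$$\|P\hat D_kPs_k^x\|=\frac{h_k^2\,|t_{k+1}-t_k|}{4(h_k^2+t_k^2)}\asymp E_k .$$

Hence (3.4) fails. □

**Example 5.3 (centering decays too fast).** *For a schedule violating (I), or a power rule with $a\ge1$, problem (5.1) has runs of both types in Lemma 5.2.*

**Proof.** Consider first a schedule. We build the sequence in stages $j=j_0,j_0+1,\dots$, where $j_0\ge1/\omega_0$. Stage $j$ begins at a point with $t\ge E/2$, late enough that $\omega_k\le1/j$ from then on. We choose the initial index and point to meet these requirements for $j_0$.

During stage $j$ use the targets $t_{k+1}=E_k/j$. Then $W_{k+1}\le t_{k+1}$, so

$$t_{k+1}\ge E_{k+1}/2,\qquad E_{k+1}\ge E_k/j .$$

Suppose that this were continued forever, and put $V_k=\max\{0,W_k-C_0\delta_k\}$. By (5.2) and $E_k\le1$, we have $V_{k+1}\le\varepsilon_kV_k+C_0E_k^2$. Therefore

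$$V_{k+1}/E_{k+1}^2\le j^2\big(\varepsilon_kV_k/E_k^2+C_0\big),$$

and $V_k/E_k^2$ is bounded. Since (I) fails and $E_k$ decreases at most geometrically, $\liminf\delta_{k+1}/E_k^2=0$. So there are arbitrarily large $k$ with

$$\varepsilon_kW_k+C_0\sigma_k\le\varepsilon_kV_k+C_0\delta_{k+1}\le E_k^2 .$$

At such an index (5.2) gives, with $C_1=C_0+1$ and whatever target is used,

$$W_{k+1}\le C_1E_k^2. \tag{5.5}$$

At one such index use the target $t_{k+1}=E_k^2\le E_k/j$ instead. Then $h_{k+1}\ge(t_k-E_k^2)^2\ge E_k^2/16$. Consequently

$$\min\{t_{k+1},h_{k+1}\}\ge cE_{k+1},\qquad c=\frac1{16(C_1+1)},$$

and $c$ does not depend on $j$.

For type (i), put $k+1$ in $K$ and take $t_{k+2}=h_{k+1}/4$. For type (ii), take $t_{k+2}=E_{k+1}/j$. If $k$ was chosen large enough, then $W_{k+2}\le\omega_{k+1}E_{k+1}\le t_{k+2}$, and stage $j+1$ can begin at index $k+2$. The hypotheses of Lemma 5.2 hold in both cases.

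For a power rule with $a\ge1$, (5.2) gives $W_{k+1}\le\varepsilon_kW_k+C_2E_k^2$ with a fixed $C_2$. Within a stage $W_k/E_k^2$ is bounded, by the argument used for $V_k$. Thus (5.5) holds at all sufficiently late indices with $C_1=C_2+1$. The rest is unchanged. □

**Example 5.4 (damping dominates centering).** *For a schedule satisfying (I) but not (II), or a power rule with $b<a<1$, problem (5.1) has a run of type (ii). If, respectively, (III) also fails or $a>2b$, it has a run of type (i).*

**Proof.** Let $K\subset\{k_0,k_0+1,\dots\}$ contain no two consecutive integers. Start at an admissible point with $t=h=\nu_{k_0}$ and $W=2\nu_{k_0}$. The set $K$, the index $k_0$, and the small number $\nu_{k_0}$ are specified below. Put $\nu_{k+1}=\varepsilon_k\nu_k$ and use the targets

$$t_{k+1}=\nu_{k+1}\quad(k\notin K),\qquad t_{k+1}=h_k/4\quad(k\in K).$$

By (5.2), $h_k\ge\nu_k$ for all $k$, so these targets are allowed in Lemma 5.1.

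We claim that $W_k\le3\nu_k$ for all $k$. As long as this holds,

$$E_k\le4\nu_k\quad(k-1\notin K),\qquad E_k\le E_{k-1}\le4\nu_{k-1}\quad(k-1\in K). \tag{5.6}$$

Then (5.2) gives $W_{k+1}/\nu_{k+1}\le W_k/\nu_k+4C_0\chi_k$, where

$$\chi_k=\frac{\sigma_k+E_k}{\varepsilon_k}\quad(k-1\notin K),\qquad \chi_k=\frac{\sigma_k+E_k}{\varepsilon_{k-1}\varepsilon_k}\quad(k-1\in K).$$

The claim follows by induction if (5.6) keeps the partial sums of $\chi_k$ below $1/(4C_0)$.

For a schedule, take $\nu_k=\prod_{i<k}\varepsilon_i$, so that $\nu_k^{1/k}\to0$. Both $\delta_k$ and $\sigma_k/\varepsilon_k$ tend to zero. Hence $\delta_{k+1}\le\varepsilon_k$ eventually, and (I) gives $\liminf\varepsilon_k^{1/k}>0$. The series

$$\sum_k\frac{\sigma_k}{\varepsilon_k}\qquad\text{and}\qquad\sum_k\frac{\nu_{k-1}}{\varepsilon_{k-1}\varepsilon_k}$$

therefore converge. For type (ii) take $K$ empty. For type (i), the failure of (III) lets us choose an infinite $K$ with $\sum_{k\in K}\sigma_{k+1}/(\varepsilon_k\varepsilon_{k+1})<\infty$. Taking $k_0$ large, and discarding the elements of $K$ below it, gives the required bound.

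For a power rule, $\chi_k=O(E_k^{a-b})$ if $k-1\notin K$, and $\chi_k=O(E_{k-1}^{a-2b})$ if $k-1\in K$. Take $K$ empty for type (ii), and take the even indices for type (i). Since $E_k$ is at least halved at each step, a small $\nu_{k_0}$ gives the required bound.

It remains to check the hypotheses of Lemma 5.2. If $k-1\notin K$, and in particular if $k\in K$, then $h_k\ge t_k=\nu_k\ge E_k/4$. If $k-1\in K$, then $t_k\ge\nu_{k-1}/4\ge E_k/16$. Finally, $t_{k+1}\le\varepsilon_kE_k$ for $k\notin K$. □

The last two examples have one variable and no equality constraint, so $P=G_*=1$. Each starts near the solution at a large index. In both, $\omega=\varepsilon+C(\sigma+E)$, with a suitable constant $C$ and the error measure $E$ given in the proof.

**Example 5.5 (an active bound).** *For every schedule and every power rule, the problem of minimizing $x+x^2/2$ over $x\ge0$ has a run with $G_k\in[1/2,3/2]$ that is not Q-superlinear.*

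**Proof.** Here $(x^*,z^*)=(0,1)$. Put $r=z-1-x$ and $E=x+r$. We keep $r\ge0$, so $E\asymp e$. System (3.2) gives

$$x+\Delta x=\frac{\mu+x(Gx+r)}{z+Gx}>0 .$$

Hence $\alpha=\tau$, and

$$\varepsilon x\le x'\le\omega E,\qquad r'=\varepsilon r+(G-1)(x'-x).$$

From a point with $r=0$, take one step with $G=1/2$. Then $r'>0$ and $E'=(x+x')/2\in[E/2,\,3E/4]$.

Continue with $G=1$. During these steps $E'\le2\omega E$ and $r/x$ does not increase. Eventually, therefore, $\omega E\le x/2$ and $\varepsilon r\le x/4$. At such a point $r'\ge0$ for $G=1$ and $r'\le0$ for $G=3/2$. An intermediate $G$ gives $r'=0$.

Repeating this cycle produces a run with $E_{k+1}\ge E_k/2$ infinitely often. □

**Example 5.6 (an inactive bound).** *For every schedule and every power rule, the problem of minimizing $(x-1)^2/2$ over $x\ge0$ has a Q-superlinear run with $G_k\to G_*$ and*

$$\limsup_{k\to\infty}\frac{|x_{k+1}-x^*|}{|x_k-x^*|}=\infty .$$

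**Proof.** Here $(x^*,z^*)=(1,0)$. Put $t=x-1$ and $E=t+z$. We keep $t>0$. For $G\in[1/2,1]$, system (3.2) gives

$$z^+:=z+\Delta z=\frac{G\mu+zt}{Gx+z},\qquad 0<z^+=O((\sigma+E)E).$$

Hence $\alpha=\tau$, and

$$z'=\varepsilon z+\tau z^+,\qquad t'=t+\tau(z^+-t)/G .$$

In stage $j=2,3,\dots$ begin by using $G=1$. Then $t'=\varepsilon t+\tau z^+$, so $E'\le\omega E$ and $\max\{1,z/t\}$ does not increase. Thus $z^+/t\to0$ as these steps continue, and eventually the choice $G=1-1/j$ would give $t'<0$.

At such a point, values $G\in(1-1/j,1)$ produce all sufficiently small positive values of $t'$. Meanwhile $z'\ge\varepsilon z$, so the next centering term $\mu'$ has a positive lower bound independent of $G$. The same is then true of the value $t''$ after one further step with $G=1$. Choose $G$ so that $0<t'\le\min\{t''/j,\ \omega E\}$, take these two steps, and begin the next stage. □

## 6 The limits of the characterization.

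In the following statements, "every run" means every run, as defined in Section 3, with the given parameters on every problem (3.1).

**Theorem 6.1.** *Fix a schedule.*

*(a) Every run satisfying (3.4) is Q-superlinear if and only if (I) holds and at least one of (II) and (III) holds.*

*(b) Every Q-superlinear run satisfies (3.4) if and only if (I) and (II) hold.*

*Thus (3.4) characterizes Q-superlinear convergence in $(x,z)$ exactly when (I) and (II) hold. Whenever either implication fails, it fails on problem (5.1) with symmetric, uniformly positive definite matrices $G_k$.*

**Proof.** Assume (I), and take a run that is Q-superlinear or satisfies (3.4). By Proposition 4.2 and Lemma 2.1, the alternative in Lemma 2.2 applies.

If $\|h_k\|=o(u_k)$, then $\|h_k\|=o(e_k)$, and Proposition 4.2 shows that the run has both properties. Otherwise (2.2) holds. This is impossible under (II), and under (III) it gives $e_{k+1}=o(e_k)$. This proves both "if" statements.

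If (I) fails, Example 5.3 refutes both implications. If (I) holds and (II) fails, Example 5.4 refutes the implication in (b). It also refutes the one in (a) when (III) fails. □

**Theorem 6.2.** *Fix a power rule $\sigma_k=R_k^a$, $1-\tau_k=R_k^b$.*

*(a) Every run satisfying (3.4) is Q-superlinear if and only if $a<1$ and $a\le2b$.*

*(b) Every Q-superlinear run satisfies (3.4) if and only if $a<1$ and $a\le b$.*

**Proof.** Let $a<1$. The preceding argument applies, with the second case of Lemma 2.1, and only alternative (2.2) needs attention. If $a\le b$, its first part is impossible. If $a\le2b$, then

$$\frac{\sigma_{k+1}}{\varepsilon_k\varepsilon_{k+1}}\cdot\frac{R_{k+1}}{R_k}=\frac{R_{k+1}^{1+a-b}}{R_k^{1+b}}\ge\Big(\frac{R_{k+1}}{R_k}\Big)^{1+b},$$

so its second part gives Q-superlinear convergence. Examples 5.3 and 5.4 give the converses. □

Some cases of the two theorems follow, with $p,q>0$ and $\beta,\gamma\in(0,1)$.

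| $\sigma_k$ | $1-\tau_k$ | (3.4) is sufficient | (3.4) is necessary |
|---|---|---|---|
| $k^{-p}$ | $k^{-q}$ | iff $p\le\max\{q+1,\,2q\}$ | iff $p\le q+1$ |
| $\gamma^k$ | $\beta^k$ | iff $\gamma\ge\beta^2$ | iff $\gamma\ge\beta$ |
| $1/k!$ | any prescribed null sequence | no | no |
| $R_k^{1/2}$ | $R_k$ | yes | yes |
| $R_k$ | $R_k$ | no | no |

The last row is the usual type of choice for Q-quadratic convergence with exact Hessians [15]. With that choice the one-sided condition (3.3) cannot be replaced by (3.4).

The next theorem gives two limits that hold for all the parameter choices.

**Theorem 6.3.** *Fix any schedule or power rule.*

*(a) Neither $\|\Pi D_ks_k^x\|=o(\|s_k\|)$ nor $\|PD_k\Pi s_k^x\|=o(\|s_k\|)$ implies that a run is Q-superlinear.*

*(b) No condition implied by $G_k\to G_*$ guarantees, on every run, even Q-linear convergence of $\{x_k\}$. In particular, $\|PD_ks_k^x\|=o(\|s_k^x\|)$ does not characterize Q-superlinear convergence in $x$.*

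**Proof.** In Example 5.5 we have $\Pi=0$, which proves (a). Example 5.6 proves (b). □

Part (b) confirms, for this residual-based centering, the view in [9] that $z$ cannot in general be removed. Its example has no active bound. When a bound is active, slow centering also gives the one-step rate in $x$, the variable in which Byrd and Yuan measure the error.

**Corollary 6.4.** *Consider a schedule with $\sigma_k$ nonincreasing, $\liminf\sigma_k^{1/k}>0$, and $1-\tau_k=O(\sigma_k)$. Suppose that a run converges to a solution with at least one active bound, and that*

$$\|PD_kPs_k^x\|=o(\|s_k^x\|).$$

*Then $x_k\to x^*$ Q-superlinearly. In particular, this holds for such a run with the exact reduced Hessian.*

**Proof.** Since $\delta_k\ge\sigma_{k-1}\ge\sigma_k$, condition (I) holds. Condition (II) is clear. By Theorem 6.1 the run is Q-superlinear.

Let $u_k$ be an active component of $x_k$, so that $u_k\le d_k:=\|x_k-x^*\|$. Lemmas 2.1 and 2.2 give $\sigma_ke_{k-1}=O(u_k)$ and $\|h_k\|=o(u_k)$. Also $e_k=o(\sigma_k)$. Therefore

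$$(\varepsilon_k+\sigma_k+e_k)e_k=O(\sigma_ke_k)=o(u_k).$$

Now (4.4) yields $d_{k+1}\le e_{k+1}=o(d_k+d_{k+1})$, and hence $d_{k+1}=o(d_k)$. □
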